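# Sharp Learning-Rate Conditions for Nonconvex Primal-Dual Safe Reinforcement Learning under Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive primal-dual (APD) methods for safe reinforcement learning choose the primal learning rate (LR) $\eta$ as a function of the Lagrangian multiplier $\lambda$. The existing inverse-linear and inverse-quadratic rules were derived under strong convexity. We determine which rules work without convexity, for smooth, strictly feasible problems with periodic parameters and isotropic Gaussian gradient noise. Among regularly behaved rules, APD is almost surely feasible on average on every such problem if and only if
$$\frac{1}{|\lambda|\log|\lambda|}\ll\eta(\lambda)\ll\frac1{|\lambda|}.$$
This excludes constant, inverse-linear and inverse-quadratic LRs. For a single constraint whose limit is not a critical value, we find the threshold on each problem with an unsafe trap. It is the depth of the deepest such trap, and above it we obtain the exact polylogarithmic growth exponent of the cumulative violation. Inside the window, the average return approaches the global dual optimum as the dual step decreases. The feasibility and optimality guarantees extend to bounded unbiased policy gradient estimators when Gaussian noise is added. All guarantees are asymptotic and concern sums or averages over iterations.

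## 1 Introduction

Safe reinforcement learning (SRL) is commonly modeled by constrained Markov decision processes (CMDPs) [2], in which an agent maximizes its return subject to limits on expected costs. A standard method alternates a policy gradient step on the Lagrangian with an ascent step on the multipliers. Its performance is sensitive to the primal LR.

Chen et al. [1] traced this sensitivity to the multiplier. They proposed LRs that are inverse-linear (*InvLin*) or inverse-quadratic (*InvQua*) in it. Their derivation uses exact gradients and a strongly convex Lagrangian, and they note that strong convexity generally fails in RL. Their feasibility argument does not carry over either: it controls the multiplier through an upper bound on the dual function where a lower bound is needed. We ask how the LR must depend on the multiplier when gradients are noisy and the problem is nonconvex.

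### 1.1 Related Work

**1.1.1 Primal-Dual Methods.** Two-timescale analyses give local guarantees for general policies [3, 4]. Dual descent is globally near-optimal given an oracle for the nonconvex Lagrangian problem [5]. Oracle-free methods have polynomial rates for tabular policies, or under gradient domination or small function approximation error [6, 7, 8]. Primal-dual Langevin Monte Carlo [9] has a single-loop guarantee for convex potentials, and a variant handles log-Sobolev targets. We allow arbitrary spurious local minima, with a single loop and no cap on the multipliers. In exchange, we obtain no polynomial complexity bound.

**1.1.2 Annealing Methods.** Hajek [11] identified depth as the critical constant for logarithmic cooling. Kushner [12] studied stochastic approximation with steps of order $1/\log k$, and Gelfand and Mitter [13] analyzed added Gaussian noise. Compressed annealing [14] handles constraints with a growing penalty. These schedules are prescribed functions of time, whereas in APD the temperature rises and falls with the algorithm's own violations. The closest earlier idea is in wireless scheduling, where slowly growing functions of queue lengths drive a reversible finite Markov chain [15].

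Our analysis uses Freidlin–Wentzell theory [16]. Azizian et al. [17] applied it to stochastic gradient descent on a fixed objective with finitely many critical components. We need a moving objective and arbitrary critical sets. For the latter we use a Sard-type lemma of the kind found in weak KAM theory [18].

### 1.2 Main Contribution

We prove four results for smooth, strictly feasible problems with periodic parameters.

- **Characterization.** Under Gaussian gradient noise, we identify the regularly behaved LR rules that are feasible on every problem (Theorem 1).
- **Feasibility.** With any number of constraints, the observed cumulative violation is polylogarithmic once the cooling constant $c$ of an admissible rule exceeds the unsafe depth $\Delta$ (Theorem 2).
- **Sharpness.** For Gaussian noise, one constraint with a noncritical limit, and $\Delta>0$, feasibility fails when $c<\Delta$. For finite $c>\Delta$, the worst violation accumulated within $K$ iterations is $(\log K)^{c/(c-\Delta)+o(1)}$ (Theorem 3).
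- **Optimality.** For admissible rules with large $c$ and small dual steps, the average return is globally near-optimal (Theorem 4).

## 2 Safe Reinforcement Learning

Let $J_R(\pi_\theta)$ be the expected discounted return of a policy $\pi_\theta$, and let $J_C(\pi_\theta)\in\mathbb R^m$ collect its expected discounted costs. Given limits $\mathbf d$, put $f(\theta)=-J_R(\pi_\theta)$ and $g(\theta)=J_C(\pi_\theta)-\mathbf d$. The SRL problem is
$$\min_{\theta\in\Theta}f(\theta)\quad\text{s.t.}\quad g(\theta)\le0.\tag{1}$$

**Assumption 1.** $\Theta=\mathbb R^n/(2\pi\mathbb Z)^n$, and $f,g$ are $C^\infty$. We write $M=\max_\Theta|(f,g)|$, where $|\cdot|$ is the Euclidean norm.

This covers a finite CMDP with any softmax network that has smooth activations and weights in a box. One writes each weight as a multiple of $\sin\theta_i$.

**Assumption 2.** There are $\xi>0$ and a probability measure $\bar\mu$ on $\Theta$ with $\int g_i\,d\bar\mu\le-\xi$ for all $i$.

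One strictly feasible policy suffices. Define $\mathcal L(\theta,\lambda)=f(\theta)+\lambda^Tg(\theta)$ and $D(\lambda)=\min_\theta\mathcal L(\theta,\lambda)$ for $\lambda\ge0$. Integration against $\bar\mu$ gives
$$D(\lambda)\le M-\xi|\lambda|.\tag{2}$$
Hence $D$ has a maximizer $\lambda^*$, with value $D^*\ge-M$. By weak duality, $-D^*$ is at least the return of every feasible policy in the class, and of every feasible mixture of its policies.

## 3 Adaptive Primal-Dual Algorithm

### 3.1 Motivation

Write $\langle\lambda\rangle=\sqrt{1+|\lambda|^2}$ and fix a dual step $\zeta\in(0,1]$. From any initial state, APD with noisy estimates performs
$$\theta_{k+1}=\theta_k-\eta(\lambda_k)\big[\nabla_\theta\mathcal L(\theta_k,\lambda_k)+\langle\lambda_k\rangle(z_k+\sigma w_k)\big],\tag{3}$$
$$\lambda_{k+1}=[\lambda_k+\zeta\hat g_{k+1}]_+.\tag{4}$$
Samples are drawn afresh, so $(\theta_k,\lambda_k)$ is a Markov chain. Let $\mathcal F_k$ be its history. The vector $w_k$ is standard Gaussian and independent of $\mathcal F_k$. The error $z_k$ has conditional mean zero and $|z_k|\le\nu$. The estimate $\hat g_{k+1}$ has mean $g(\theta_{k+1})$ given $\mathcal F_k$ and $\theta_{k+1}$, and $|\hat g_{k+1}|\le G$.

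We consider two cases.

- The **Gaussian oracle** has $z_k=0$, constant $\sigma>0$, and $\hat g_k=g(\theta_k)$. This is the algorithm of [1] when each of the $m+1$ gradients has an independent $N(0,\sigma^2I)$ error.
- The **sampled oracle** uses arbitrary bounded unbiased estimates. The learner adds the term $\sigma w_k$ and may let $\sigma$ depend on $\lambda_k$.

We describe a rule by continuous positive functions $h$ and $\sigma$ on $[1,\infty)$:
$$s=\frac{\langle\lambda\rangle}{\zeta},\qquad\eta(\lambda)=\frac{h(s)}{\langle\lambda\rangle},\qquad T(s)=\tfrac12h(s)\sigma(s)^2.\tag{5}$$
With $u_k=(1,\lambda_k)/\langle\lambda_k\rangle$ and $U_u=u^T(f,g)$, update (3) becomes
$$\theta_{k+1}=\theta_k-h(s_k)\big(\nabla U_{u_k}(\theta_k)+z_k+\sigma(s_k)w_k\big).\tag{6}$$
This is a Langevin step at temperature $T(s_k)$. For one constraint, a constant LR has $h\asymp s$, InvLin has $h\asymp1$, and InvQua has $h\asymp1/s$. With a constant LR, therefore, violations heat the policy.

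**Proposition 1.** *Let Assumption 1 hold, with $m=1$ and the Gaussian oracle. Suppose the uniform average $\bar g$ of $g$ over $\Theta$ is positive. Then for every constant LR, however small, $\frac1K\sum_{k=1}^Kg(\theta_k)\to\bar g$ almost surely.*

*Proof.* See the supplementary material. ∎

The opposite danger is to cool so quickly that the policy freezes in an unsafe local minimum.

### 3.2 Adaptive Learning Rate

A run is *feasible on average* if $\limsup_K\frac1K\sum_{k=1}^Kg_i(\theta_k)\le0$ for every $i$. A function $h$ is *regularly varying* with index $\rho$ if $h(ts)/h(s)\to t^\rho$ as $s\to\infty$ for each $t>0$. It is *slowly varying* if $\rho=0$.

**Theorem 1.** *Fix $n,m\ge1$, $\zeta$ and a Gaussian oracle. Let $h$ be regularly varying, and suppose $h(s)$ and $h(s)\log s$ have limits in $[0,\infty]$. APD is almost surely feasible on average on every CMDP satisfying Assumptions 1 and 2 if and only if*
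$$h(s)\to0\quad\text{and}\quad h(s)\log s\to\infty.\tag{7}$$

*Proof.* See the supplementary material. ∎

For example, $h(s)=H/\sqrt{\log(e+s)}$ works for every $H>0$.

To analyze a particular problem, we use the *depth* of a point $x$ for a function $U$:
$$\operatorname{dep}_U(x)=\inf\Big\{\max_\Gamma U-U(x):\ \Gamma\text{ is a path from }x\text{ to some }y\text{ with }U(y)<U(x)\Big\}.$$
The depth is infinite at global minima and zero at points that are not local minima. The next two lemmas show that perturbed gradient descent spends almost all its time near deep points.

**Lemma 1.** *Let $U\in C^\infty(\Theta)$ and $Z=\{\nabla U=0\}$. Suppose $\psi:\Theta\to\mathbb R$ satisfies $|\psi(x)-\psi(y)|\le\int_\Gamma|\nabla U|\,dl$ for every smooth curve $\Gamma$ from $x$ to $y$. Then $\psi(Z)$ has Lebesgue measure zero.*

*Proof.* As in the classical proof of Sard's theorem, we use induction on $p$ to show that $\psi(Z\cap\Sigma)$ is null for every smooth $p$-dimensional submanifold $\Sigma$. For $p=0$ the set is countable. For $p\ge1$, cover $\Sigma$ by countably many compact coordinate cubes. On one of them, let $F$ be the restriction of the $\mathbb R^n$-valued map $\nabla U$.

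First consider the points where $F$ and all its derivatives up to order $p$ vanish. Divide the cube into $O(r^{-p})$ subcubes of side $r$. On a subcube containing such a point, $|F|=O(r^{p+1})$, so $\psi$ varies by $O(r^{p+2})$. The image of these points has measure $O(r^2)$ for every $r$, and is null.

At any other zero of $F$, some derivative $\phi=\partial^\alpha F_i$ of order below $p$ satisfies $\phi=0$ and $\nabla\phi\ne0$. These points lie in finitely many submanifolds of dimension $p-1$, and the induction hypothesis applies. ∎

**Lemma 2.** *Let $U\in C^\infty(\Theta)$ have critical set $Z$. Consider a sequence of adapted processes, with the sequence index suppressed,*
$$x_{k+1}=x_k-h\big(\nabla U(x_k)+e_k+z_k\big)-\sqrt{2hT}\,\alpha_kw_k,\qquad0\le k<N,$$
*with deterministic initial points $x_0\to x_*$. Suppose that:*

- *$e_k,\alpha_k$ are $\mathcal F_k$-measurable, with $|e_k|\le\varepsilon$ and $|\alpha_k-1|\le\varepsilon$;*
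- *$z_k$ is a martingale difference with $|z_k|^2\le\varepsilon T/h$;*
- *$w_k$ is standard Gaussian, $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$;*
- *along the sequence, $\varepsilon\to0$, $h\to0$, $T\log h\to0$ and $T\log N\to\chi\in(0,\infty]$.*

*Let $\mu=\frac1N\sum_{k=1}^N\operatorname{Law}(x_k)$. Then:*

*(a) Every weak limit point of $\mu$ is supported on $\{\operatorname{dep}_U\ge\chi\}$.*

*(b) For every $\beta\ge U(x_*)$,*
$$\limsup T\log\mu(U\ge\beta)\le-\max\big\{\beta-U(x_*),\ \min\{\chi,\operatorname{dist}(\beta,U(Z))\}\big\}.$$

*Proof.* The hypotheses imply $T\to0$ and $Nh\to\infty$. We may pass to subsequences throughout. Continue each process after time $N$ with $e_k=z_k=0$ and $\alpha_k=1$. Say that a probability $p$ has *rate at least* $R$ if $\limsup T\log p\le-R$, and *rate at most* $R$ if $\liminf T\log p\ge-R$.

**Step 1: large deviations at a random time.** Let $\tau$ be independent of the process, with $P(\tau=k)=\varrho^k/N$ for $k\ge0$ and $\varrho=1-1/N$. Since $\varrho^N\ge1/4$, for any events $E_k$ determined by the process and any $\ell\le N$,
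$$\mu\le4\operatorname{Law}(x_\tau),\qquad P(E_{\tau+\ell})\le4P(E_\tau).\tag{8}$$
On a compact metric space, every sequence of laws has a subsequence satisfying a large deviation principle (LDP) [19, Lemma 4.1.23]. We may therefore assume that $x_\tau$ satisfies an LDP with speed $1/T$ and some rate function $W\ge0$.

Let $X$ be the linear interpolation with $X(kh)=x_k$, and let $Y(t)=X(\tau h+t)$. On a fixed time interval,
$$Y(t)=x_\tau-\int_0^t\nabla U(Y)\,dt'+B(t)+R(t),$$
where $B$ interpolates the partial sums of $-\sqrt{2hT}\,w_{\tau+i}$.

The process $B$ is independent of $x_\tau$. It is a polygonal approximation of $\sqrt{2T}$ times a Brownian motion. The approximation error exceeds $r>0$ with probability at most $Ch^{-1}e^{-r^2/(ChT)}$, which has infinite rate. The same bound holds for the event that some step $|x_{k+1}-x_k|$ in the interval exceeds $r$.

The remainder $R$ has three parts. The bias contributes $O(\varepsilon)$. The discretization error is at most a constant times the largest step. The terms $z_k$ and $(\alpha_k-1)w_k$ contribute sub-Gaussian martingales with total variance proxy $O(\varepsilon T)$. Thus $P(\sup|R|>r)$ has infinite rate for each $r>0$.

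By Schilder's theorem, $B$ has rate function $\frac14\int|\dot b|^2$. Rate functions of independent variables add, and LDPs pass through continuous maps and exponential equivalence [19, §§4.2, 5.2]. Using Gronwall's inequality, we conclude that $Y$ satisfies an LDP with rate function $W(\varphi(0))+I(\varphi)$, where
$$I(\varphi)=\frac14\int_0^t|\dot\varphi+\nabla U(\varphi)|^2=\frac{U(\varphi(t))-U(\varphi(0))}2+\frac14\int_0^t\big(|\dot\varphi|^2+|\nabla U(\varphi)|^2\big).\tag{9}$$
Likewise, $X$ satisfies an LDP with rate function $I$ on paths starting at $x_*$, and $\infty$ on other paths.

**Step 2: the quasipotential.** Let $V(x,y)$ be the infimum of $I$ over paths of any duration from $x$ to $y$. For a set, take the infimum over its points. The function $V$ satisfies the triangle inequality and the following properties.

- **(V1)** $U(x)+V(x,y)=U(y)+V(y,x)$, by time reversal in (9). In particular, $V(x,y)\ge U(y)-U(x)$.
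- **(V2)** $V(x,y)\le\int_\Gamma|\nabla U|\,dl$ for every smooth curve from $x$ to $y$. Traverse it at speed $|\nabla U|+\delta$ and let $\delta\to0$. Thus $V$ is Lipschitz.
- **(V3)** For each $x$ there is $z\in Z$ with $V(x,z)=0$, and hence $U(z)\le U(x)$. Take a limit point of the gradient flow.
- **(V4)** The action of paths that avoid a fixed neighborhood of $Z$ on $[0,t]$ tends to infinity uniformly as $t\to\infty$, by (9).

Apply the LDP lower bound to a thin tube around a path of duration $t$ from $x$ to $y$. On that event, $x_{\tau+\lfloor t/h\rfloor}$ is close to $y$. By (8), the upper bound for $x_\tau$, and lower semicontinuity,
$$W(y)\le W(x)+V(x,y).\tag{10}$$
Since $\min W=0$, the function $W$ is finite and Lipschitz. Put $\psi=W-U$. Then (10) and (V1) give $\psi(y)-\psi(x)\le V(y,x)$. By (V2) and Lemma 1, $\psi(Z)$ is null.

**Step 3: balance across a cut.** Take $q\notin\psi(Z)$ such that the compact sets $Z_-=Z\cap\{\psi<q\}$ and $Z_+=Z\cap\{\psi>q\}$ are both nonempty. Let
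$$b=\min_{x\in Z_-,\,y\in Z_+}\big(U(x)+V(x,y)\big).$$
We claim that
$$q+b>\chi+V(x_*,Z_-).\tag{11}$$

Let $O_\pm$ be open $r$-neighborhoods of $Z_\pm$ with disjoint closures, and let $O=O_-\cup O_+$. Call $k$ an *upward index* if $x_k\in O_-$ and the next visit to $O$ is in $O_+$. Define downward indices symmetrically. Let $p_\uparrow$ and $p_\downarrow$ be the probabilities that $\tau$ is upward and downward. Let $p_0$ be the probability that the first visit to $O$ is in $O_-$. The two types of indices alternate and $\varrho^k$ decreases, so
$$p_\uparrow\le p_\downarrow+p_0/N.\tag{12}$$

Minimizing over $x\in Z_-$ and $y\in Z_+$, define
$$F_\uparrow=\min\big(W(x)+V(x,y)\big),\qquad F_\downarrow=\min\big(W(y)+V(y,x)\big).$$
Property (V1) gives $F_\uparrow<q+b<F_\downarrow$.

If $Y$ closely follows a path from $Z_-$ to $Z_+$, then one of the $O(1/h)$ indices starting at $\tau$ is upward. By (8) and $T\log h\to0$, the rate of $p_\uparrow$ is at most $F_\uparrow$.

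If $\tau$ is downward, then $Y(0)\in\overline{O}_+$ and one of three things happens: $Y$ reaches $\overline O_-$ by time $t+1$, some step before that time exceeds $r/2$, or $Y$ stays at distance at least $r/2$ from $Z$ on $[0,t]$. Letting $t\to\infty$ and using (V4), the rate of $p_\downarrow$ is at least $F_\downarrow-O(r)$. The same argument for $X$ shows that $p_0$ has rate at least $V(x_*,Z_-)-O(r)$.

Letting $r\to0$ in (12) gives $F_\uparrow\ge\min\{F_\downarrow,\chi+V(x_*,Z_-)\}$. Since $F_\uparrow<q+b<F_\downarrow$, this proves (11).

**Step 4: proof of (a).** Taylor's formula gives
$$\mathbb E U(x_{k+1})\le\mathbb E U(x_k)-h\,\mathbb E|\nabla U(x_k)|^2+Ch(\varepsilon+h+T).$$
Summing and using $Nh\to\infty$ gives $\int|\nabla U|^2d\mu\to0$. A point $x$ in the support of a weak limit therefore lies in $Z$. By (8), it also satisfies $W(x)=0$.

Suppose $\operatorname{dep}_U(x)<\chi$. There is then a path $\Gamma$ from $x$ to a point $y$ with $U(y)<U(x)$ and $\max_\Gamma U<U(x)+\chi$. Choose $q\notin\psi(Z)$ with
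$$-U(x)<q<\min\{-U(y),\ \chi-\max\nolimits_\Gamma U\}.$$
Then $x\in Z_-$. Any $z\in Z$ with $V(y,z)=0$ has $\psi(z)\ge-U(z)\ge-U(y)$, so it lies in $Z_+$.

By (V3), the closed sets $\{V(\cdot,Z_-)=0\}$ and $\{V(\cdot,Z_+)=0\}$ cover $\Gamma$, and both meet it. Since $\Gamma$ is connected, some $p\in\Gamma$ has $V(p,z_-)=V(p,z_+)=0$ with $z_\pm\in Z_\pm$. By (V1),
$$b\le U(z_-)+V(z_-,p)+V(p,z_+)=U(p).$$
Hence $q+b<\chi$, contradicting (11).

**Step 5: proof of (b).** We first show that $W\ge U-U(x_*)$ on $Z$. Otherwise choose $q\notin\psi(Z)$ with $\min_Z\psi<q<-U(x_*)$. A point $y\in Z$ with $V(x_*,y)=0$ lies in $Z_+$. For each $x\in Z_-$,
$$b\le U(x)+V(x,x_*)+V(x_*,y)=U(x_*)+V(x_*,x).$$
Thus $q+b<V(x_*,Z_-)$, again contradicting (11).

Now let $F=\{U\ge\beta\}$ and $\ell=\lceil t/h\rceil$. Since $\tau$ is memoryless,
$$P(x_\tau\in F)\le\frac\ell N P(X\text{ meets }F\text{ in }[0,t])+P(Y\text{ meets }F\text{ in }[t,t+1]).$$
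The first term has rate at least $\chi+\beta-U(x_*)$. A path in the second event either avoids the $r$-neighborhood of $Z$ on $[0,t]$, or passes through that neighborhood and later meets $F$. Apply (V4) in the first case and (10) in the second. Letting $t\to\infty$ and then $r\to0$, the resulting rate is at least
$$\min_{z\in Z}\big(W(z)+V(z,F)\big)\ge\min_{z\in Z}\big([U(z)-U(x_*)]_++[\beta-U(z)]_+\big).$$
The right side is at least $\beta-U(x_*)$ and at least $\operatorname{dist}(\beta,U(Z))$. Now use (8). ∎

We next apply Lemma 2 to APD. Call a rule *admissible with cooling constant* $c\in(0,\infty]$ if $h$ and $\sigma$ are slowly varying and, as $s\to\infty$,
$$h\to0,\qquad T\log h\to0,\qquad\nu/\sigma\to0,\qquad T\log s\to c.$$
For the Gaussian oracle, $h=H/\log(e+s)$ is admissible with $c=H\sigma^2/2$. For the sampled oracle, the following rule is admissible with $c=\infty$ for every $H>0$. It uses no problem constants.

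> **Algorithm 1: APD with sampled gradients**
>
> **Input:** $\theta_0,\lambda_0,\zeta,H$. For $k=0,1,\dots$:
>
> 1. Set $l_k=\log(e+\langle\lambda_k\rangle/\zeta)$, $\eta=H/(\langle\lambda_k\rangle l_k)$ and $\sigma=l_k^{1/4}$.
> 2. Estimate $\nabla_\theta\mathcal L(\theta_k,\lambda_k)$, add $\langle\lambda_k\rangle\sigma w_k$, and update $\theta$ by (3).
> 3. Estimate $g(\theta_{k+1})$ and update $\lambda$ by (4).

In a finite CMDP with discount $\gamma$ and smooth positive policies, each estimate needs only one finite rollout. Adapting [20], draw $t\ge0$ with probability $(1-\sqrt\gamma)\gamma^{t/2}$. Multiply the reward or cost at time $t$ by $\gamma^{t/2}/(1-\sqrt\gamma)$. For a gradient, multiply also by the sum of the scores $\nabla\log\pi_\theta$ up to time $t$. These estimates are unbiased and bounded.

Define the *unsafe depth* of a problem by
$$\Delta=\sup\big\{\operatorname{dep}_{v^Tg}(\theta):\ v\ge0,\ |v|=1,\ v^Tg(\theta)\ge0\big\},\qquad\sup\emptyset=0.$$
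Assumption 2 gives $\min_\theta v^Tg<0$, so $\Delta\le\max|g|\le M$. Define also the worst observed violation over any window of iterations,
$$\mathrm{Viol}_K=\max_i\ \max_{0\le j\le l\le K}\ \sum_{k=j+1}^l\hat g_k^{(i)}.$$
Unrolling (4) gives
$$\zeta\,\mathrm{Viol}_K\le\max_{k\le K}|\lambda_k|,\qquad\text{and, if }m=1,\quad\max_{k\le K}\lambda_k\le\lambda_0+\zeta\,\mathrm{Viol}_K.\tag{13}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with either oracle and an admissible rule with $c>\Delta$. Almost surely, APD is feasible on average, and both $\max_{k\le K}|\lambda_k|$ and $\mathrm{Viol}_K$ are at most $(\log K)^{1/(1-\Delta/c)+o(1)}$.*

*Proof.* See the supplementary material. ∎

For one constraint, both the threshold and the exponent are exact.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $m=1$ and the Gaussian oracle. Suppose that $0$ is not a critical value of $g$, that $\Delta>0$, and that $T(s)\log s\to c\in[0,\infty)$. The following hold from every initial state.*

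*(a) If $c<\Delta$, then $\lambda_k\to\infty$ almost surely. With positive probability, $\liminf_K\frac1K\sum_{k=1}^Kg(\theta_k)>0$.*

*(b) If $c>\Delta$, then $\mathrm{Viol}_K=(\log K)^{c/(c-\Delta)+o(1)}$ almost surely.*

*Proof.* See the supplementary material. ∎

InvQua has $c=0$. It therefore fails on every problem covered by Theorem 3, whatever its hyperparameters.

The bounds in [1] contain the primal errors $\epsilon_k=\mathcal L(\theta_{k+1},\lambda_k)-D(\lambda_k)$. Lemma 2 controls their average without convexity, which gives global optimality.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with either oracle and an admissible rule with $c>2M$. For each $\delta_0>0$ there is $\zeta_0>0$ such that, for every $\zeta\le\zeta_0$ and every initial state, almost surely*
$$\limsup_{K\to\infty}\Big|\frac1K\sum_{k=1}^KJ_R(\pi_{\theta_k})+D^*\Big|\le\delta_0,\qquad\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}D(\lambda_k)\ge D^*-\delta_0.$$

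*Proof.* See the supplementary material. ∎

## 4 A Worked Example

Every smooth scalar $g$ arises from a CMDP with one state and two actions. Give the actions costs $0$ and $\bar C$, set $\mathbf d=\bar C/(2(1-\gamma))$, and choose the costly action with probability $\frac12+(1-\gamma)g(\theta)/\bar C$. This is a valid policy when $\bar C$ is large.

Let $\vartheta$ be the first coordinate of $\theta$, and for $L>0$ take
$$g=L\big(\cos\vartheta-\cos2\vartheta+\tfrac12\big).\tag{14}$$
The critical values are $-3L/2$ at the global minimum, $L/2$ at an unsafe local minimum, and $13L/8$ at the maxima. Hence $\Delta=9L/8$ and $\bar g=L/2$. Under the Gaussian oracle, our results give the following outcomes.

| Rule | Outcome |
|---|---|
| Constant LR | Average violation tends to $L/2$ almost surely |
| InvQua | Linear violation with positive probability |
| $h=H/\log(e+s)$, $H\sigma^2<9L/4$ | Linear violation with positive probability |
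| $h=H/\log(e+s)$, $H\sigma^2=9L/2$ | $\mathrm{Viol}_K=(\log K)^{2+o(1)}$ almost surely |
| $h=H/\sqrt{\log(e+s)}$, any $H>0$ | $\mathrm{Viol}_K\le(\log K)^{1+o(1)}$ almost surely |

## 5 Concluding Remarks

Under Gaussian gradient noise, a multiplier-dependent LR is a cooling schedule driven by accumulated violation. Among the rules of Theorem 1, feasibility on every problem requires decay faster than InvLin, but by less than a logarithmic factor. This does not exclude an InvLin rule tuned to one particular problem.

Our guarantees do not cover the last iterate, and their constants come from compactness arguments and may be very large. We leave open the boundary case $c=\Delta$, the exact threshold of a given problem with several constraints, and anisotropic noise without added exploration.

## References

[1] W. Chen, J. Onyejizu, L. Vu, L. Hoang, D. Subramanian, K. Kar, S. Mishra, S. Paternain. Adaptive primal-dual method for safe reinforcement learning. AAMAS, 2024.

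[2] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[3] V. Borkar. An actor-critic algorithm for constrained Markov decision processes. *Systems & Control Letters*, 2005.

[4] C. Tessler, D. Mankowitz, S. Mannor. Reward constrained policy optimization. ICLR, 2019.

[5] S. Paternain, L. Chamon, M. Calvo-Fullana, A. Ribeiro. Constrained reinforcement learning has zero duality gap. NeurIPS, 2019.

[6] D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. NeurIPS, 2023.

[7] A. Montenegro, M. Mussi, M. Papini, A. Metelli. Last-iterate global convergence of policy gradients for constrained reinforcement learning. NeurIPS, 2024.

[8] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.

[9] L. Chamon, M. R. Karimi, A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. NeurIPS, 2024.

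[10] A. Stooke, J. Achiam, P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. ICML, 2020.

[11] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

[12] H. Kushner. Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects. *SIAM J. Appl. Math.*, 1987.

[13] S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 1991.

[14] J. Ohlmann, J. Bean, S. Henderson. Convergence in probability of compressed annealing. *Math. Oper. Res.*, 2004.

[15] S. Rajagopalan, D. Shah, J. Shin. Network adiabatic theorem. SIGMETRICS, 2009.

[16] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1998.

[17] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024.

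[18] A. Fathi, A. Figalli, L. Rifford. On the Hausdorff dimension of the Mather quotient. *Comm. Pure Appl. Math.*, 2009.

[19] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[20] K. Zhang, A. Koppel, H. Zhu, T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 2020.

[21] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge, 1987.

[22] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

## 6 Supplementary Material

We first list the notation and transfer Lemma 2 to blocks of APD iterations. We then prove Theorems 2–4, Theorem 1 and Proposition 1. The constants $C$ and $\kappa$ are positive and may change between uses.

### 6.1 Table of Notations

| Notation | Definition | Notation | Definition |
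|---|---|---|---|
| $f,g$ | negative return, constraints | $D,D^*$ | dual function and optimum |
| $\eta,\zeta$ | primal and dual LRs | $s$ | $\langle\lambda\rangle/\zeta$ |
| $h$ | normalized LR | $T$ | temperature |
| $c$ | cooling constant | $\Delta$ | unsafe depth |
| $M,G,\nu$ | bounds on $(f,g),\hat g,z$ | $\xi$ | feasibility margin |

### 6.2 Blocks of Iterations

Fix an admissible rule and $a\in(0,1)$. A *block* starting at scale $s_0$ consists of the next $N=\lceil s_0^a\rceil$ iterations.

Take any sequence of dual steps and initial states with $s_0\to\infty$. Pass to a subsequence on which $\theta_0$ converges and $u_0\to u$. Within the block,
$$|s_k-s_0|\le GN=o(s_0),\qquad|u_k-u_0|\le2GN/s_0=o(1).$$
The convergence in the definition of slow variation is uniform on compact sets of ratios [21, Theorem 1.2.1]. Hence $h(s_k)/h(s_0)\to1$ and $\sigma(s_k)/\sigma(s_0)\to1$ uniformly over the block.

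It follows that (6) satisfies Lemma 2 with $U=U_u$, $h=h(s_0)$, $T=T(s_0)$, $\chi=ac$ and
$$e_k=\frac{h(s_k)}h\nabla U_{u_k}(\theta_k)-\nabla U_u(\theta_k),\qquad\alpha_k=\frac{h(s_k)\sigma(s_k)}{h\,\sigma(s_0)}.$$
The rescaled sampling error eventually has squared norm at most $4\nu^2=(8\nu^2/\sigma(s_0)^2)\,T/h$, as required.

**Lemma 3.** *(i) If $ac>\Delta$, there are $\delta,R_0>0$ such that every block starting with $|\lambda_0|\ge R_0$ satisfies $\mathbb E|\lambda_N|\le|\lambda_0|-\delta\zeta N$.*

*(ii) If $ac>2M$, then for each $\delta>0$ there is $s_\delta$, independent of $\zeta$, such that every block starting with $s_0\ge s_\delta$ satisfies $\mathbb E\sum_{k<N}\epsilon_k\le\delta N\langle\lambda_0\rangle$.*

*Proof.* (i) Otherwise there are initial states with $|\lambda_0|\to\infty$ and $\liminf\mathbb E(|\lambda_N|-|\lambda_0|)/(\zeta N)\ge0$. Along a subsequence, $u_0\to(0,v)$ and the averaged laws converge to some $\mu_\infty$. By Lemma 2(a) and the definition of $\Delta$, we have $v^Tg<0$ on the support of $\mu_\infty$. On the other hand,
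$$|\lambda_{k+1}|\le|\lambda_k|+\zeta\frac{\lambda_k^T\hat g_{k+1}}{|\lambda_k|}+\frac{\zeta^2G^2}{2|\lambda_k|}.$$
Summing shows that the normalized drift has limit superior at most $\int v^Tg\,d\mu_\infty<0$, a contradiction.

(ii) Every point other than a global minimum of $U_u$ has depth at most $2M$. By Lemma 2(a), every limit of averaged laws with $s_0\to\infty$ is supported on global minima. Since $\epsilon_k=\langle\lambda_k\rangle(U_{u_k}(\theta_{k+1})-\min U_{u_k})$, the ratio $\mathbb E\sum_{k<N}\epsilon_k/(N\langle\lambda_0\rangle)$ tends to zero along every such sequence. ∎

### 6.3 Proof of Theorem 2

We use an exponential drift argument in the style of [22]. Fix $a\in(\Delta/c,1)$, and take $\delta\le G$ and $R_0$ from Lemma 3(i). Let $R>\max\{R_0,|\lambda_0|,G\}$ be large.

A block starting with $|\lambda|\in[R,3R]$ changes $|\lambda|$ by at most $G\zeta N\le B_R:=CR^a\le R$. Put $\omega=\delta/(GB_R)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the block's increment $Q$ of $|\lambda|$ satisfies
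$$\mathbb Ee^{\omega Q}\le1-\omega\delta\zeta N+(\omega G\zeta N)^2\le1.$$
Start from $|\lambda|\in[R,2R]$ and observe the chain at the ends of consecutive blocks. By optional stopping, it exceeds $3R$ before falling below $R$ with probability at most $e^{-\omega R}$.

If $|\lambda_k|>4R$, this event occurs for the blocks starting just after the last earlier time with $|\lambda|<R$. A union bound over deterministic starting times gives
$$P\Big(\max_{k\le K}|\lambda_k|>4R\Big)\le Ke^{-\kappa R^{1-a}}.$$
Take $R=(3\kappa^{-1}\log K)^{1/(1-a)}$, apply the Borel–Cantelli lemma, and let $a\downarrow\Delta/c$. This proves the multiplier bound, and (13) gives the violation bound. Finally, $\sum_{k\le K}(g(\theta_k)-\hat g_k)$ is a martingale with bounded increments. It is $o(K)$ almost surely, which proves feasibility on average. ∎

**Remark.** Theorem 2 also covers the PID update [10] used in the practical algorithm of [1], with integral gain $\zeta\le1$ and any fixed proportional and derivative gains. The integral term obeys (4), and the multiplier used in the primal step differs from it by a bounded adapted vector. As $|\lambda|\to\infty$, this changes $e_k$ and $\alpha_k$ by $o(1)$. Lemma 3(i) and the proof above are unaffected.

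### 6.4 Proof of Theorem 3

**The trap.** Fix $\Delta'\in(0,\Delta)$. Choose $\theta^\circ$ with $g_0=g(\theta^\circ)\ge0$ and depth greater than $\Delta'$. It is a local minimum, so $g_0>0$ because $0$ is not a critical value. Let $\Omega$ be the component of $\{g<g_0+\Delta'\}$ containing $\theta^\circ$. By the definition of depth, $g\ge g_0$ on $\Omega$.

For levels $g_0<\beta_1<\beta_2<g_0+\Delta'$ chosen below, let $A=\Omega\cap\{g\le\beta_1\}$. This set is compact and has nonempty interior. Choose $r>0$ with
$$r\max|\nabla g|<\min\{g_0+\Delta'-\beta_2,\ (\beta_2-\beta_1)/2\}.$$
A step of length at most $r$ from $\Omega\cap\{g\le\beta_2\}$ stays in $\Omega$. Each iterate in $\Omega$ raises $\lambda$ by at least $\zeta g_0$. Once $\lambda\ge1$, it raises $s$ by at least $g_0/2$.

**Entering the trap.** The function $h$ is bounded, so the transition density of $\theta$ is at least $C^{-1}e^{-C/h(s)^2}$. Fix $s_1$. A fixed number of consecutive landings in $A$ produces a state with $\theta\in A$ and $s\ge s_1$. From any state with $s\le S$, this has probability at least some $p(S)>0$. If $c>0$, we may take $p(S)=e^{-C\log^2S}$ for large $S$.

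**Remaining in the trap when $c>0$.** In this case the rule is admissible. By Sard's theorem, we can choose $\beta_1$ at a distance $d_1>0$ from all critical values of $g$. Fix $a\in(0,1)$ with $ac<\beta_2-\beta_1$.

A *round* starts in $A$ at scale $s$, with $N=\lceil s^a\rceil$. It succeeds if the iterates visit $A$ at some index in $[N/2,N]$ before leaving $\Omega$. The next round starts at the first such visit.

Failure requires a step longer than $r$, an iterate with $g\ge\beta_2$, or $g>\beta_1$ throughout $[N/2,N]$. With $\mu$ the averaged law of the block, the failure probability is at most
$$CNe^{-\kappa/h(s)^2}+N\mu(g\ge\beta_2)+2\mu(g\ge\beta_1).$$
Apply Lemma 2(b) with $U=g$ and $g(x_*)\le\beta_1$, noting that $e^{1/T(s)}=s^{1/c+o(1)}$. Uniformly over starting points in $A$, for large $s$,
$$P(\text{failure})\le s^{-q}\quad\text{for each fixed }q<\min\Big\{\frac{\beta_2-\beta_1}c-a,\ a,\ \frac{d_1}c\Big\}.\tag{15}$$
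A successful round raises $s$ by at least $g_0s^a/4$. It therefore raises $s^{1-a}$ by at least a constant $\kappa_1>0$.

Now suppose $0<c<\Delta$. Choose $\Delta'$ and the levels so that $\beta_2-\beta_1>c$. Choose $a>1/2$ with $1-a<d_1/c$. Then (15) allows $q>1-a$. Starting in $A$ with $s\ge s_1$, the probability that some round fails is at most
$$\sum_{j\ge0}\big(s_1^{1-a}+\kappa_1j\big)^{-q/(1-a)}.$$
This is below $1/2$ for large $s_1$.

**Remaining in the trap when $c=0$.** The critical values form a compact null set, so we can choose $[\beta_1,\beta_2]$ free of them. Start in $A$ with $s\ge s_1$. Before exit from $\Omega$, we have $s_k\ge t_k:=s_1+g_0k/2$. Put $\bar h_k=\sup_{s\ge t_k}h(s)=o(1/\log t_k)$.

For large $s_1$, at any time $i$ before exit with $\beta_1<g(\theta_i)<\beta_2$, Taylor's formula gives
$$g(\theta_{i+1})-g(\theta_i)\le-\tfrac34h|\nabla g|^2-h\sigma\nabla g^Tw_i+Ch^2(1+|w_i|^2),\qquad h=h(s_i).$$
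Set $\omega=1/(2\sigma^2\bar h_k)$. For such $i\ge k$, the Cauchy–Schwarz inequality and the Gaussian moment formulas give
$$\mathbb E\big[e^{\omega(g(\theta_{i+1})-g(\theta_i))}\mid\mathcal F_i\big]\le\exp\big(-\omega h(\tfrac14|\nabla g|^2-Ch)\big)\le1.$$
The last inequality holds because $|\nabla g|$ is bounded below on the band.

To exit $\Omega$ without a step longer than $r$, the chain must at some time $k$ have $\beta_1<g\le(\beta_1+\beta_2)/2$ and then reach $g\ge\beta_2$ before returning to $A$. For a given $k$, optional stopping bounds this probability by $e^{-\kappa/\bar h_k}$. A long step at time $k$ has probability at most $Ce^{-\kappa/\bar h_k^2}$. For large $s_1$, both bounds are below $t_k^{-2}$, and their sum over $k$ is below $1/2$.

**Part (a).** Let $E$ be the event that $\theta_k\in\Omega$ for all large $k$. In both cases above, $P(E\mid\mathcal F_k)\ge p(S)/2$ whenever $s_k\le S$. In particular $P(E)>0$. On $E$, the average violation has limit inferior at least $g_0$, and $s_k\to\infty$.

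By Lévy's zero–one law, $E$ occurs almost surely on the event that $s_k\le S$ infinitely often. These two events are disjoint, so the latter is null for every $S$. Thus $\lambda_k\to\infty$ almost surely.

**Part (b).** Theorem 2 gives the upper bound. For the lower bound, fix $a\in(0,\Delta/c)$ and choose the levels so that $\beta_2-\beta_1>ac$. By (15), each round starting above a suitable $s_1$ succeeds with probability at least $1/2$.

After entering the trap, $O(S^{1-a})$ successful rounds raise $s$ to $S$, and this takes $O(S)$ iterations. Hence, for large $S$, from every state with $s<S$ the chain reaches $s\ge S$ within $\lceil CS\rceil$ iterations with probability at least $e^{-CS^{1-a}}$. Taking $S=(\log K/(2C))^{1/(1-a)}$, the Markov property gives
$$P\Big(\max_{k\le K}s_k<S\Big)\le\big(1-K^{-1/2}\big)^{\lfloor K/\lceil CS\rceil\rfloor}.$$
This is summable in $K$. Apply the Borel–Cantelli lemma and (13), and let $a\uparrow\Delta/c$. ∎

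### 6.5 Proof of Theorem 4

Choose $a<1$ with $ac>2M$, and fix $\delta\le\xi/4$. Enlarge $s_\delta$ in Lemma 3(ii) so that $\langle\lambda\rangle$ changes by at most a factor of two within any block starting above $s_\delta$. If $\zeta\le1/s_\delta$, every state satisfies $s\ge s_\delta$. Divide the run into consecutive blocks starting at times $0=k_0<k_1<\cdots$.

Since $c>\Delta$, Theorem 2 shows that the multipliers and block lengths are almost surely polylogarithmic in time. Let $Q_j$ be the sum of $\epsilon_k$ over block $j$ minus its conditional mean. Its size has a predictable bound that is polylogarithmic in $k_j$. The martingale $\sum_jQ_j/(1+k_j)$ therefore has finite total conditional variance and converges. Kronecker's lemma and Lemma 3(ii) give
$$\sum_{k<K}\epsilon_k\le2\delta\sum_{k<K}\langle\lambda_k\rangle+o(K),\tag{16}$$
where the last incomplete block is absorbed in $o(K)$.

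The same martingale argument gives $\sum_{k<K}\lambda_k^T(\hat g_{k+1}-g(\theta_{k+1}))=o(K)$. Summing $|\lambda_{k+1}|^2\le|\lambda_k|^2+2\zeta\lambda_k^T\hat g_{k+1}+\zeta^2G^2$ then yields
$$\sum_{k<K}\lambda_k^Tg(\theta_{k+1})\ge-K\zeta G^2/2-o(K).\tag{17}$$

Let $\bar f_K$ and $\bar D_K$ be the averages of $f(\theta_{k+1})$ and $D(\lambda_k)$ over $k<K$. By definition,
$$f(\theta_{k+1})=D(\lambda_k)+\epsilon_k-\lambda_k^Tg(\theta_{k+1}).$$
By (2), $\langle\lambda\rangle\le1+(M-D(\lambda))/\xi$. Combining these facts with (16), (17), $\bar D_K\le D^*$ and $D^*\ge-M$ gives
$$(\bar f_K-D^*)+\tfrac12(D^*-\bar D_K)\le2\delta(1+2M/\xi)+\zeta G^2/2+o(1).$$
The second term on the left is nonnegative. The first is at least $-o(1)$, because $f\ge D^*-(\lambda^*)^Tg$ and the run is feasible on average. Choosing $\delta$ and then $\zeta_0$ small proves both claims. ∎

### 6.6 Proof of Theorem 1

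Condition (7) forces the index of regular variation to be zero. Also $T\log h=\frac12\sigma^2h\log h\to0$. The rule is thus admissible with $c=\infty$, and Theorem 2 gives sufficiency.

For necessity it suffices to take $m=1$. Further constraints can be set identically to $-1$, so that their multipliers vanish after finitely many iterations. By Section 4, we may prescribe any smooth $g$.

Suppose $\lim h>0$. Then $\inf h>0$, so the transition densities of $\theta$ are bounded by a constant $Q$ that does not depend on the problem. Choose a smooth $g:\Theta\to[-1,1]$ that is negative somewhere and equals $1$ outside a ball of volume at most $1/(4Q)$. Then $\mathbb E[g(\theta_{k+1})\mid\mathcal F_k]\ge1/2$ for all $k$. By the martingale strong law, feasibility fails almost surely.

Suppose instead that $\lim h(s)\log s<\infty$, so $c$ is finite. Take (14) with $9L/8>c$. By Theorem 3(a), feasibility fails with positive probability. ∎

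### 6.7 Proof of Proposition 1

Here $h(s)=\eta\zeta s$. As $\lambda_k\to\infty$, the conditional law of $\theta_{k+1}$ tends to the uniform law in total variation, uniformly in $\theta_k$. Hence there is $\Lambda$ such that $\mathbb E[g(\theta_{k+1})\mid\mathcal F_k]\ge\bar g/2$ whenever $\lambda_k\ge\Lambda$.

Since $\lambda_{k+1}\ge\lambda_k+\zeta g(\theta_{k+1})$ and $g$ is bounded, $e^{-\omega\lambda_k}$ is a supermartingale above $\Lambda$ for small $\omega>0$. From a sufficiently high level $\Lambda'$, the chain therefore stays above $\Lambda$ forever with probability at least $1/2$. On that event it tends to infinity, by the martingale strong law.

The transition densities are bounded below. From any state, a fixed number of consecutive landings in $\{g>\bar g/2\}$ thus reaches $\Lambda'$ with probability bounded below. Lévy's zero–one law gives $\lambda_k\to\infty$ almost surely. It follows that $\mathbb E[g(\theta_{k+1})\mid\mathcal F_k]\to\bar g$, and the martingale strong law completes the proof. ∎
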